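\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{Optimal covering bounds from an entropy inequality\\ for arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
We bound the entropy of a binary vector $X+Z$ from above in terms of the
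expected weight of $Z$ and the EXIT curve of $X$ on the erasure channel.
The noise $Z$ is arbitrary and may depend on $X$. For a binary linear code,
this bounds the number of received words whose decoding list is nonempty,
and it strengthens the sphere-covering and rate--distortion bounds.
Both bounds are asymptotically attained for every limiting EXIT curve.
We also bound the distortion of a linear code from above by its EXIT curve.
For linear codes that achieve capacity on the erasure channel, this
determines the worst possible distortion within a factor of two.
\end{abstract}

Let $X\in\bbF_2^n$ be a random variable, and write $S\sim\lambda$ for a random
set that contains each coordinate independently with probability $\lambda$.
For $0\le\eta\le1$, put
\begin{align*}
    e_X(\eta):=\eta+\frac1n\EE_{S\sim1-\eta}H(X_S)\;,\qquad
    g_X(\eta):=e_X'(\eta)\;.
\end{align*}
We call $g_X$ the \emph{erasure curve} of $X$. It is one minus the EXIT
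function of $X$ on the BEC. When $X$ is uniform over a linear code,
$g_X(\eta)$ is the probability that a random coordinate can be recovered
from the other outputs of BEC$(\eta)$.

If $Z$ is iid Ber$(\eps)$ and independent of $X$, then
\begin{align}\label{eq:iid}
    n\,e_X\big(4\eps(1-\eps)\big)\le H(X+Z)\le n\,e_X\big(h(\eps)\big)\;,
\end{align}
where $h$ is the binary entropy function. The first inequality is due to
Samorodnitsky~\cite{Sam16}. Hązła~\cite{Haz22} used it to show that codes of
rate $R$ achieving capacity on the BEC have optimal list size on BSC$(\eps)$
when $4\eps(1-\eps)>1-R$. The second is the classical comparison of the BSC
with the BEC of equal capacity~\cite{WZ73,GNSW13}.

Hązła's result describes the list around a word that the channel is likely to
produce. We ask what the erasure curve says about the other words.
\emph{How many words can have a nonempty list at a given radius, and at what
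radius can a typical word have one?} The difference between a word and its
nearest codeword is not iid noise, and the upper bound in~\eqref{eq:iid}
fails for general noise of weight $\eps n$. For example, if $X$ consists of
$n/2$ uniform bits, each written twice, then $n/4$ flips on average suffice
to make it uniform.

Our main result is that the upper bound holds for all noise once the radius
$\eps$ is replaced by
\begin{align*}
    r_X(\eps):=\int_0^\eps g_X\big(h(t)\big)\,dt\;.
\end{align*}

\begin{theorem}\label{thm:main}
Let $X,Z\in\bbF_2^n$ have any joint distribution, and let $0<\eps<1/2$. Then,
\begin{align*}
    H(X+Z)\le n\,e_X\big(h(\eps)\big)
    +\big(\EE|Z|-n\,r_X(\eps)\big)\log\frac{1-\eps}{\eps}\;.
\end{align*}
\end{theorem}

We apply this to linear codes. For $X$ uniform over a code $C$, we write
$e_C$, $g_C$ and $r_C$.

\begin{definition}
For $C\subseteq\bbF_2^n$, let $N_C(\delta)$ be the number of $y\in\bbF_2^n$
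with $\dist(y,C)\le\delta n$. The \emph{distortion} of $C$ is
$D(C):=\frac1n\EE_y\dist(y,C)$, where $y$ is uniform over $\bbF_2^n$.
\end{definition}

\begin{theorem}\label{thm:covering}
Let $C\subseteq\bbF_2^n$ be a linear code, $\delta\ge0$ and $0<\eps<1/2$. Then,
\begin{align*}
    \frac1n\log N_C(\delta)\le e_C\big(h(\eps)\big)
    +\big(\delta-r_C(\eps)\big)\log\frac{1-\eps}{\eps}
    \qquad\text{and}\qquad
    D(C)\ge\int_0^{1/2}g_C\big(h(t)\big)\,dt\;.
\end{align*}
\end{theorem}

These bounds are optimal whatever the erasure curve is. For a nonincreasing
function $g:[0,1]\to[0,1]$, let $e_g(\eta):=1-\int_\eta^1g$ and
$r_g(\eps):=\int_0^\eps g(h(t))\,dt$. A family $\{C_n\}$ with increasing
blocklengths \emph{has erasure curve $g$} if $e_{C_n}\to e_g$ pointwise.

\begin{theorem}\label{thm:sharp}
For every nonincreasing $g:[0,1]\to[0,1]$, there is a family of binary linear
codes $\{C_n\}$ with erasure curve $g$ such that, for all $0<\eps<1/2$,
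\begin{align*}
    \lim_{n\to\infty}\frac1n\log N_{C_n}\big(r_g(\eps)\big)=e_g\big(h(\eps)\big)
    \qquad\text{and}\qquad
    \lim_{n\to\infty}D(C_n)=r_g(1/2)\;.
\end{align*}
\end{theorem}

To read the answer, let $\Theta\in[0,1]$ be a random variable with
$\Pr[\Theta>\eta]=g(\eta)$ for almost all $\eta$. By the area
theorem~\cite{AKB04}, the rate $R$ satisfies $1-R=\EE\Theta$, so Shannon's
bound on the distortion is $h^{-1}(\EE\Theta)$. By
Theorems~\ref{thm:covering} and~\ref{thm:sharp}, the least limiting
distortion of linear codes with erasure curve $g$ is exactly
\begin{align*}
    r_g(1/2)=\EE h^{-1}(\Theta)\;.
\end{align*}
Since $h^{-1}$ is strictly convex, this is larger than Shannon's bound unless
$\Theta$ is constant. The constant case is precisely that of codes achieving
capacity on the BEC in the entropy sense of~\cite{Haz22}, which is the
sense we use throughout.

The erasure curve also limits the distortion from above. Here
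$4t(1-t)$ takes the place of $h(t)$, as it does in~\eqref{eq:iid}.

\begin{theorem}\label{thm:upper}
Every linear code $C\subseteq\bbF_2^n$ satisfies
\begin{align*}
    D(C)\le\int_0^{1/2}\sqrt{g_C\big(4t(1-t)\big)}\,dt\;.
\end{align*}
Equality holds for the even-weight code of every length.
\end{theorem}

For linear codes of rate $R$ that achieve capacity on the BEC, the right-hand
side tends to $(1-\sqrt R)/2$, the radius at which Hązła's theorem starts to
apply. That special case also follows from~\cite{Haz22} and Marton's
inequality~\cite{Mar86}. It cannot be improved by more than a factor of two.

\begin{proposition}\label{prop:bad}
For every $0<R<1$, there is a family of binary linear codes of rate $R$ that
achieves capacity on the BEC and has $\liminf D(C_n)\ge(1-\sqrt R)/4$.
\end{proposition}

As $R\to1$, this exceeds Shannon's bound by a factor of order
$\log\frac1{1-R}$. We leave open the exact value of the \emph{largest}
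distortion for a general erasure curve.

Earlier comparisons between errors and erasures include the extension of the
lower bound in~\eqref{eq:iid} to all erasure probabilities by Kougang-Yombi
and Hązła~\cite{KH24}, and the sharp bounds of Hassani, Kudekar, Mondelli and
Urbanke~\cite{HKMU26} for linear codes at all Rényi orders. These treat
memoryless noise, and each comparison involves one erasure probability.
Improvements of the sphere-covering and rate--distortion bounds are known for
codes with sparse generators~\cite{KU08,IS15}. To our knowledge, the optimal
bounds in terms of the erasure curve have not been studied before.

The proof of Theorem~\ref{thm:main} applies the telescoping identity of
Csiszár, Körner and Marton (see~\cite{CK11}) at all erasure probabilities at
once. The different probabilities are linked by the cost of entropic optimal
transport (see~\cite{Leo14}) between two bits. The new ingredient that makes
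this link lossless is Lemma~\ref{lem:two-bits}.

\section{Preliminaries}

We use $\log$ for the binary logarithm and $\ln$ for the natural one.
Entropies are in bits, $|z|$ is the Hamming weight, and $h^{-1}$ takes
values in $[0,1/2]$.

\begin{claim}\label{cl:curve}
The function $g_X$ is nonincreasing and takes values in $[0,1]$. Moreover,
\begin{align*}
    g_X(\eta)=1-\frac1n\sum_{i=1}^n\EE_{S\sim1-\eta}H(X_i|X_{S\setminus\{i\}})\;.
\end{align*}
\end{claim}

\begin{proof}
Give each coordinate its own probability of lying in $S$. Then $\EE H(X_S)$ is
affine in the $i$-th probability, with slope $\EE H(X_i|X_{S\setminus\{i\}})$.
This gives the formula. The other assertions follow from it, since
conditioning reduces entropy.
\end{proof}

So $e_X$ is concave, nondecreasing and $1$-Lipschitz, with $e_X(0)=H(X)/n$ and
$e_X(1)=1$. The derivatives of convergent concave functions converge outside a
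countable set. Hence, if $\{C_n\}$ has erasure curve $g$, then
$r_{C_n}\to r_g$.

A family of rate $R$ achieves capacity on the BEC if the entropy of a uniform
codeword given the output of BEC$(\eta_n)$ is $o(n)$ for some $\eta_n\to1-R$.
That entropy equals $n(e_{C_n}(0)+\eta_n-e_{C_n}(\eta_n))$. The condition is
therefore equivalent to $e_{C_n}(1-R)\to1$, and to the erasure curve being the
indicator of $[0,1-R]$.

\begin{fact}\label{fac:linear}
Let $X$ be uniform over the linear code $C=\ker M\subseteq\bbF_2^n$. Let
$T=[n]\setminus S$, and let $M_T$ consist of the columns of $M$ in $T$. Then,
\begin{align*}
    |T|+H(X_S)=\dim(C+\bbF_2^T)=\dim C+\rank M_T=n-\dim(C^\perp\cap\bbF_2^S)\;,
\end{align*}
where $\bbF_2^T$ is the space of vectors supported in $T$. The expectation of
this quantity over $S\sim1-\eta$ is $n\,e_C(\eta)$.
\end{fact}

\begin{fact}\label{fac:rank}
A uniformly random $a\times b$ binary matrix has expected rank at least
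$\min(a,b)-1$.
\end{fact}

Indeed, for $b\le a$ the kernel has expected size at most $2$, and Jensen's
inequality applies.

\section{An inequality for two bits}

If $B$ is the output of BSC$(\eps)$ on an input bit $A$, then
$H(A|B)\ge h(\eps)H(A)$. This is the case $n=1$ of the upper bound
in~\eqref{eq:iid}. We need it for every binary channel that has the same odds
ratio as the BSC.

\begin{lemma}\label{lem:two-bits}
Let $0<\eps<1/2$. Let $A,B$ be bits such that the probabilities
$P_{ab}=\Pr[A=a,B=b]$ are positive and
\begin{align*}
    \frac{P_{00}P_{11}}{P_{01}P_{10}}=\left(\frac{1-\eps}{\eps}\right)^2\;.
\end{align*}
Then, $H(A|B)\ge h(\eps)H(A)$.
\end{lemma}

We will write $H(A|B)$ as an integral of the expressions in the next claim.

\begin{claim}\label{cl:F}
For $u\ge1$, let $F_u(z):=u\ln(1+z/u)+u^{-1}\ln(1+uz)$. For all $z>0$ and
$0\le p\le1$,
\begin{align*}
    (1-p)F_u(z)+pF_u(1/z)\ge F_u(1)\,h(p)\;.
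\end{align*}
\end{claim}

\begin{proof}
Write $F=F_u$. For $0<t\le1$, let $a(t):=F(1/t)/F(1)$ and $b(t):=F(t)/F(1)$.
By Gibbs' inequality, it is enough to show that
\begin{align}\label{eq:kraft}
    2^{-a(t)}+2^{-b(t)}\le1\;.
\end{align}
Put $\kappa:=u+1/u\ge2$ and
\begin{align*}
    Q(t):=1+\kappa t+t^2\;,\qquad
    \xi(t):=\frac{t(2+\kappa t)}{\kappa+2t}\;,\qquad
    G(t):=\ln\big(1+\xi(t)\big)\;.
\end{align*}
Differentiation gives
\begin{align*}
    F'(t)=\frac{2+\kappa t}{Q(t)}\;,\qquad
    \frac{d}{dt}F(1/t)=-\frac{\kappa+2t}{t\,Q(t)}\;,\qquad
    G'(t)=\frac{2\kappa\,Q(t)}{(\kappa+2t)(\kappa+4t+\kappa t^2)}\;.
\end{align*}
The first two formulas show that $a'=-b'/\xi$. The first and third show that
\begin{align*}
    \frac{F'(t)}{G'(t)}=\frac1{2\kappa}
    \left(2\kappa-\frac{(\kappa^2-4)t}{Q(t)}\right)
    \left(\kappa-\frac{(\kappa^2-4)t}{Q(t)}\right)\;.
\end{align*}
Both brackets are positive, and $t/Q(t)$ increases on $(0,1]$. So $F'/G'$ is
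nonincreasing there. Since $F(0)=G(0)=0$, the ratio $F(t)/G(t)$ is the average
of $F'/G'$ over $[0,t]$ with weight $G'$, and it is nonincreasing too. As
$G(1)=\ln2$, we get $b(t)\ge\log(1+\xi(t))$, that is, $\xi\le2^b-1$.
Consequently,
\begin{align*}
    \frac{d}{dt}\Big(a+\log\big(1-2^{-b}\big)\Big)
    =b'\cdot\left(\frac1{2^b-1}-\frac1\xi\right)\le0\;.
\end{align*}
The function being differentiated vanishes at $t=1$, so it is nonnegative on
$(0,1]$. This is~\eqref{eq:kraft}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two-bits}]
Let $\sigma:=(1-\eps)/\eps$, $p:=\Pr[A=1]$ and $p_b:=\Pr[A=1|B=b]$. By
assumption, there is $z>0$ such that the odds $p_b/(1-p_b)$ are $z/\sigma$ for
$b=0$ and $z\sigma$ for $b=1$. Let $L(x)=\alpha(1-x)+\beta x$ be the affine
function that agrees with $h(x)\ln2$ at $p_0$ and $p_1$. Since $\EE p_B=p$, we
have $H(A|B)\ln2=L(p)$.

In terms of the odds $s=x/(1-x)$,
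\begin{align*}
    \frac{h(x)\ln2}{1-x}=(1+s)\ln(1+s)-s\ln s\;,\qquad
    \frac{L(x)}{1-x}=\alpha+\beta s\;.
\end{align*}
The first function has derivative $\ln(1+1/s)$, so $\beta$ is the average of
this derivative over $[z/\sigma,z\sigma]$. Substituting $s=zu$, and then
$u\mapsto1/u$ on $[1/\sigma,1]$, we find
\begin{align*}
    \beta=\frac1{\sigma-1/\sigma}\int_{1/\sigma}^\sigma\ln\Big(1+\frac1{zu}\Big)du
    =\frac1{\sigma-1/\sigma}\int_1^\sigma F_u(1/z)\,\frac{du}u\;.
\end{align*}
By the symmetry $x\mapsto1-x$, the same formula with $F_u(z)$ gives $\alpha$.
Claim~\ref{cl:F} now yields
\begin{align*}
    L(p)\ge h(p)\cdot\frac1{\sigma-1/\sigma}\int_1^\sigma F_u(1)\,\frac{du}u\;.
\end{align*}
The last factor is the value of $\beta$ for $z=1$. In that case $p_0=\eps$ and
$p_1=1-\eps$, so the factor equals $h(\eps)\ln2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

For $w>0$, let $\eps_w:=1/(1+2^{1/w})$ and $\eta_w:=h(\eps_w)$, and let
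$\eps_0=\eta_0=0$. Both are increasing in $w$. For $w>0$ we have
$h'(\eps_w)=1/w$, so $\eps_w$ maximizes $wh(t)-t$. For $w\ge0$ and
$p,q\in[0,1]$, define
\begin{align*}
    \Phi_w(p,q):=\max_{0\le t\le1}\big(wh(t)-t\big)
    +\min_{A,B}\big(\Pr[A\ne B]-wH(B|A)\big)\;,
\end{align*}
where the minimum is over all couplings of $A\sim\text{Ber}(p)$ and
$B\sim\text{Ber}(q)$.

\begin{claim}\label{cl:phi}
Each $\Phi_w$ is nonnegative and convex on $[0,1]^2$, and $\Phi_0(p,q)=|p-q|$.
For $0\le v<w$,
\begin{align}\label{eq:drift}
    \Phi_v(p,q)-\Phi_w(p,q)\ge(w-v)\big(h(q)-(1-\eta_w)h(p)-\eta_w\big)\;.
\end{align}
\end{claim}

\begin{proof}
Nonnegativity follows from $H(B|A)\le h(\Pr[A\ne B])$. The expression being
minimized is convex in the joint law, and the marginals are linear in that
law. So the minimum is convex in $(p,q)$. The formula for $\Phi_0$ is
immediate.

Fix $p$ and $q$. Both the maximum and the minimum are taken over affine
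functions of $w$ with bounded slopes. Hence $\Phi_w(p,q)$ is Lipschitz in $w$,
and for almost every $w>0$,
\begin{align*}
    -\frac{\partial}{\partial w}\Phi_w(p,q)=H(B|A)-\eta_w=h(q)-I(A;B)-\eta_w\;,
\end{align*}
where $(A,B)$ is an optimal coupling.

We check that this coupling has $I(A;B)\le(1-\eta_w)h(p)$. If $p$ or $q$ lies
in $\{0,1\}$, then $I(A;B)=0$. Otherwise, the couplings form an interval
parametrized by $P_{11}$. The derivative of the objective in this parameter is
\begin{align*}
    -2+w\log\frac{P_{00}P_{11}}{P_{01}P_{10}}\;,
\end{align*}
which runs from $-\infty$ to $+\infty$. So the optimal coupling has positive
entries and odds ratio $2^{2/w}=((1-\eps_w)/\eps_w)^2$, and
Lemma~\ref{lem:two-bits} gives the required bound.

Thus $-\partial_s\Phi_s(p,q)\ge h(q)-h(p)-\eta_s(1-h(p))$ for almost every $s$.
The right-hand side is nonincreasing in $s$. Integrating over $[v,w]$
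gives~\eqref{eq:drift}.
\end{proof}

Let $Y:=X+Z$. For each $w$, let $S_w\sim1-\eta_w$ be independent of $(X,Y)$,
and put
\begin{align*}
    U_{i,w}:=\big(Y_1,\ldots,Y_{i-1},\;S_w\cap(i,n],\;X_{S_w\cap(i,n]}\big)\;.
\end{align*}

\begin{claim}\label{cl:telescope}
For every $w\ge0$,
\begin{align*}
    H(Y)-n\,e_X(\eta_w)=\sum_{i=1}^n
    \Big(H(Y_i|U_{i,w})-(1-\eta_w)H(X_i|U_{i,w})-\eta_w\Big)\;.
\end{align*}
\end{claim}

\begin{proof}
Let $K_i:=H(Y_1,\ldots,Y_i,X_{S_w\cap(i,n]}\,|\,S_w)$. Then $K_n=H(Y)$ and
$K_0=n(e_X(\eta_w)-\eta_w)$. The variables in $K_i$ are the bits in $U_{i,w}$
together with $Y_i$. Those in $K_{i-1}$ are the same bits together with $X_i$,
which is present with probability $1-\eta_w$. So
$K_i-K_{i-1}=H(Y_i|U_{i,w})-(1-\eta_w)H(X_i|U_{i,w})$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_{i,w}:=\Pr[X_i=1|U_{i,w}]$ and $q_{i,w}:=\Pr[Y_i=1|U_{i,w}]$, and define
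\begin{align*}
    \Psi(w):=\sum_{i=1}^n\EE\Phi_w(p_{i,w},q_{i,w})\;.
\end{align*}
By Claim~\ref{cl:phi}, $\Psi\ge0$ and
$\Psi(0)\le\sum_i\Pr[X_i\ne Y_i]=\EE|Z|$.

Let $v<w$. We can generate $U_{i,w}$ from $U_{i,v}$ by further independent
erasures. In this coupling, $(p_{i,w},q_{i,w})$ is the conditional expectation
of $(p_{i,v},q_{i,v})$ given $U_{i,w}$. We apply Jensen's inequality,
then~\eqref{eq:drift} and Claim~\ref{cl:telescope}:
\begin{align*}
    \Psi(v)\ge\sum_{i=1}^n\EE\Phi_v(p_{i,w},q_{i,w})
    \ge\Psi(w)+(w-v)\big(H(Y)-n\,e_X(\eta_w)\big)\;.
\end{align*}
Let $W:=1/h'(\eps)$, so that $\eps_W=\eps$. Sum the last inequality over a
partition of $[0,W]$ and let the mesh tend to zero. The function
$w\mapsto e_X(\eta_w)$ is continuous, so we obtain
\begin{align}\label{eq:integrated}
    \EE|Z|\ge\int_0^W\big(H(Y)-n\,e_X(\eta_w)\big)\,dw\;.
\end{align}
For $0<t<1/2$, we have $\eps_w\le t$ exactly when $w\le1/h'(t)$. Exchanging
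the order of integration,
\begin{align*}
    \int_0^W\big(e_X(h(\eps))-e_X(\eta_w)\big)\,dw
    =\int_0^W\!\!\int_{\eps_w}^\eps g_X\big(h(t)\big)h'(t)\,dt\,dw=r_X(\eps)\;.
\end{align*}
Therefore~\eqref{eq:integrated} reads
$\EE|Z|\ge W\big(H(Y)-n\,e_X(h(\eps))\big)+n\,r_X(\eps)$. Since
$1/W=\log\frac{1-\eps}{\eps}$, this is the theorem.
\end{proof}

\section{Proofs of Theorems~\ref{thm:covering} and~\ref{thm:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
Fix a vector of least weight in each coset of $C$, and let $X$ be uniform over
$C$. First let $Z$ be independent of $X$ and uniform over those chosen vectors
that have weight at most $\delta n$. Then $H(X+Z)=\log N_C(\delta)$ and
$\EE|Z|\le\delta n$, so Theorem~\ref{thm:main} gives the first bound.

Next let $Z$ be uniform over all the chosen vectors. Then $H(X+Z)=n$ and
$\EE|Z|=nD(C)$. Since $e_C\le1$, Theorem~\ref{thm:main} gives
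$D(C)\ge r_C(\eps)$. Let $\eps\to1/2$.
\end{proof}

The extremal codes are direct sums of random codes of different rates.

\begin{claim}\label{cl:blocks}
Let $\theta\in[0,1]$ be a multiple of $1/m$. There is a linear code
$C\subseteq\bbF_2^m$ such that, for all $\eta\in[0,1]$ and all integers
$0\le k\le m$,
\begin{align*}
    e_C(\eta)=\min(1,1-\theta+\eta)+O(m^{-1/2})\;,\qquad
    N_C(k/m)\ge\frac{2^{(1-\theta)m}}{6(m+1)}
    \min\left\{\binom mk,2^{\theta m}\right\}\;.
\end{align*}
The implied constant is absolute.
\end{claim}

\begin{proof}
Let $C=\ker M$ for a uniformly random $\theta m\times m$ matrix $M$. Let
$T\sim\theta$. By Fact~\ref{fac:rank}, the nonnegative quantity
$\theta m-\EE_T\rank M_T$ has mean at most $1+\sqrt m$. With probability at
least $2/3$, it is at most $3(1+\sqrt m)$. On that event,
$\dim C=(1-\theta)m+O(\sqrt m)$, and Fact~\ref{fac:linear} gives
$e_C(\theta)=1-O(m^{-1/2})$. The first property follows, since $e_C$ is
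nondecreasing, $1$-Lipschitz and at most $1$.

Let $V=\binom mk$. The number of ordered pairs $(z,z')$ of vectors of weight
$k$ with $Mz=Mz'$ has mean at most $V+V^22^{-\theta m}$. With probability at
least $2/3$, it is at most $3(m+1)$ times this bound for every $k$. By
Cauchy--Schwarz, the vectors of weight $k$ then meet at least
$\min(V,2^{\theta m})/(6(m+1))$ cosets of $C$. Each coset has at least
$2^{(1-\theta)m}$ elements. Some $M$ lies in both events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $g=0$ almost everywhere, take $C_n=\bbF_2^n$. Otherwise $r_g(\eps)>0$ for all
$\eps>0$. With $\Theta$ defined as above, for $0<\eps\le1/2$ we have
\begin{align}\label{eq:theta}
    e_g(\eta)=\EE\min(1,1-\Theta+\eta)\;,\qquad
    r_g(\eps)=\EE\min\big(\eps,h^{-1}(\Theta)\big)\;.
\end{align}
For $n=m^2$, choose multiples $\theta_1,\ldots,\theta_m\in[0,1]$ of $1/m$ whose
empirical distribution converges weakly to that of $\Theta$. Let $C_n$ be the
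direct sum of the corresponding codes from Claim~\ref{cl:blocks}. The function
$e_{C_n}$ is the average of the functions of the summands. By~\eqref{eq:theta},
the family has erasure curve $g$.

Fix $0<\eps\le1/2$ and $0<\gamma<1$. In block $j$, use the radius
\begin{align*}
    k_j:=\big\lfloor(1-\gamma)\,m\min\big(\eps,h^{-1}(\theta_j)\big)\big\rfloor\;.
\end{align*}
By~\eqref{eq:theta}, $\sum_jk_j\le n\,r_g(\eps)$ for large $n$. Multiplying the
bounds of Claim~\ref{cl:blocks} gives
\begin{align*}
    \liminf_{n\to\infty}\frac1n\log N_{C_n}\big(r_g(\eps)\big)
    \ge\EE\Big[1-\Theta+h\Big((1-\gamma)\min\big(\eps,h^{-1}(\Theta)\big)\Big)\Big]\;.
\end{align*}
As $\gamma\to0$, the right-hand side tends to $e_g(h(\eps))$. For $\eps<1/2$,
the matching upper bound follows from Theorem~\ref{thm:covering} and
$r_{C_n}\to r_g$.

For $\eps=1/2$, we have shown that $N_{C_n}(r_g(1/2))=2^{n-o(n)}$. The function
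$\dist(\cdot,C_n)$ is $1$-Lipschitz, so McDiarmid's inequality gives
$N_{C_n}(D(C_n)-s)\le2^n\exp(-2s^2n)$ for every $s>0$. Hence
$\limsup D(C_n)\le r_g(1/2)$. Theorem~\ref{thm:covering} gives the matching
lower bound.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:bad}}

The next claim is a case of the known $\chi^2$ comparison between the BSC and
the BEC, see~\cite{PW20}. We include its short proof.

\begin{claim}\label{cl:chi}
Let $X$ be uniform over a linear code $C$, and let $Y$ be its output on
BSC$(t)$, where $0<t\le1/2$. Let $m_i:=\EE[(-1)^{X_i}|Y_{\sim i}]$, where
$Y_{\sim i}$ omits coordinate $i$. Then,
\begin{align*}
    \frac1n\sum_{i=1}^n\EE m_i^2\le g_C\big(4t(1-t)\big)\;.
\end{align*}
\end{claim}

\begin{proof}
Fix $i$ and let $\rho:=1-2t$. We replace the channels at the coordinates
$j\ne i$ by BEC$(1-\rho^2)$, one at a time. Condition on the outputs at all
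coordinates except $i$ and $j$, and let $\mu$ be the conditional mean of
$(-1)^{X_j}$. The conditional mean of $(-1)^{X_i}$ given $X_j$ has the form
$\alpha+\beta(-1)^{X_j}$. So the output at $j$ raises the second moment of the
estimate of $(-1)^{X_i}$ by $\beta^2$ times the variance of the estimate of
$(-1)^{X_j}$. That variance is
\begin{align*}
    \frac{\rho^2(1-\mu^2)^2}{1-\rho^2\mu^2}\quad\text{for the BSC,}\qquad
    \rho^2(1-\mu^2)\quad\text{for the BEC.}
\end{align*}
Thus no replacement decreases $\EE m_i^2$. After all replacements, $X_i$ is
either known or uniform given the outputs, because $C$ is linear. The second
moment then equals one minus the conditional entropy of $X_i$, and
Claim~\ref{cl:curve} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f:=\dist(\cdot,C)$ and $\psi(t):=\EE f(Y)$, with $Y$ as in
Claim~\ref{cl:chi}. Then $\psi(0)=0$ and $\psi(1/2)=nD(C)$. Differentiating in
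the noise probability of each coordinate,
\begin{align*}
    \psi'(t)=\sum_{i=1}^n\EE\Big[(-1)^{X_i}\big(f(Y_{\sim i},1)-f(Y_{\sim i},0)\big)\Big]
    \le\sum_{i=1}^n\EE|m_i|\le n\sqrt{g_C\big(4t(1-t)\big)}\;.
\end{align*}
Here we used that $f$ is $1$-Lipschitz, and then Cauchy--Schwarz and
Claim~\ref{cl:chi}. Integrating gives the bound. The even-weight code has
$g_C(\eta)=(1-\eta)^{n-1}$, and both sides equal $1/(2n)$.
\end{proof}

\begin{remark}
Let $\Gamma:=\int_0^1\big(1-g_C(1-\rho^2)\big)\,d\rho$. Use
$1-\sqrt g\ge(1-g)/2$ in Theorem~\ref{thm:upper}, and Pinsker's inequality
$1-h(t)\ge(1-2t)^2/(2\ln2)$ in Theorem~\ref{thm:covering}. For every linear
code, this gives
\begin{align*}
    \Gamma/2\le1-2D(C)\le\sqrt{2\ln2}\cdot\Gamma\;.
\end{align*}
The quantity $1-2D(C)$ is the Rademacher complexity of $C$. Descriptions of it
up to constant factors by metric entropy integrals go back to Marcus and
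Pisier~\cite{MP81}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Let $\ell\ge1$ be the least integer with $s:=R^\ell\le1/2$. By
Claim~\ref{cl:blocks}, there are linear codes $C'\subseteq\bbF_2^m$ of limiting
rate $s$ with $e_{C'}(1-s)\to1$. Let $n=\ell m$, and split $[n]$ into $m$ blocks
of size $\ell$. Let $C''$ consist of the words whose vector of block parities
lies in $C'$. One flip changes one parity, so Theorem~\ref{thm:covering} gives
\begin{align*}
    D(C'')=\frac{D(C')}{\ell}\ge\frac{h^{-1}(1-s)}{\ell}-o(1)\;.
\end{align*}
The same lower bound holds for every subcode of $C''$.

We now find a subcode that achieves capacity. The dual of $C''$ arises from
the dual of $C'$ by repeating each coordinate $\ell$ times. A set $S\sim R$
contains each whole block independently with probability $s$. By
Fact~\ref{fac:linear},
\begin{align*}
    n\big(1-e_{C''}(1-R)\big)=m\big(1-e_{C'}(1-s)\big)=o(n)\;.
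\end{align*}
So the dimension $d_S$ of the projection of $C''$ to $S$ has mean $Rn-o(n)$.
Let $C_n$ be spanned by $k=\lfloor Rn\rfloor$ independent uniform words of
$C''$. By Fact~\ref{fac:rank}, its projection to $S$ has expected dimension at
least $\min(k,d_S)-1\ge d_S-\max(|S|-k,0)-1$. Hence, for some choice of $C_n$,
this dimension has mean $Rn-o(n)$ over $S$. Since $\dim C_n\le Rn$, the family
has rate $R$ and $e_{C_n}(1-R)\to1$.

It remains to check that $h^{-1}(1-s)/\ell\ge(1-\sqrt R)/4$. If $R\le1/2$, then
$\ell=1$, and Pinsker's inequality gives
\begin{align*}
    h^{-1}(1-R)\ge\frac{1-1.2\sqrt R}2\ge\frac{1-\sqrt R}4\;.
\end{align*}
If $R>1/2$, then $1/4<s\le1/2$. The tangent to $h$ at $1/9$ gives
$h(t)\le3t+\log(9/8)\le3t+0.17$. Therefore
\begin{align*}
    h^{-1}(1-s)\ge\frac{0.83-s}3\ge\frac18\ln\frac1s\;.
\end{align*}
The last inequality holds at $s=1/4$ and $s=1/2$, and between them by
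convexity. Dividing by $\ell$ gives the lower bound
$\frac18\ln\frac1R\ge(1-\sqrt R)/4$.
\end{proof}

\end{document}
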